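\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\title{Power of edge-count tests in $k$ high-dimensional samples of unrestricted size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Counting between-sample edges along a short Hamiltonian path gives distribution-free tests for $k$ samples. When the total sample size $N$ and the dimension $d$ both grow, Shi (2021) proved consistency for $N=o(\sqrt d)$, and recent work on related tests reaches $\log N=o(d)$ for sub-Gaussian data. We remove the growth condition altogether in two settings: the $1$-norm cost with independent coordinates, under a first-moment condition, and the Euclidean cost with correlated normal data. The result holds for the greedy path and for the exact shortest path. The choice of cost is essential. For every $\gamma$-norm with $1<\gamma\le2$, we construct bounded, independent and identically distributed coordinates for which the power of the greedy tests tends to one for small and for very large $N$, but tends to zero at an intermediate exponential sample size. The proofs relate the path to optimal transport under an information constraint, and use a new inequality between entropic transport costs with unequal regularization parameters.
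\end{abstract}

\section{Introduction}

Data sets grow in the number of variables $d$ and in the number of observations $N$, and the analyst seldom controls the balance between the two. The following cases show how widely it varies.

{\bf Gene expression data:} The five tumor samples compared by \cite{Shi21} have $N=801$ and $d=20{,}531$. Although $d$ is much larger than $N$, the sample size is over five times $\sqrt d$.

{\bf Large cohorts:} A registry with a million records and twenty variables has $d^{-1}\log N\approx0.7$. Here even $\log N$ is not small compared with $d$.

\subsection{Problems}

The usual power argument for an edge-count test in high dimensions shows that all pairwise costs are simultaneously close to their means. This forces $N$ to be small relative to $d$. When $\log N$ is comparable to $d$, a short path uses edges whose costs lie far below their means, and comparing the means is no longer enough. We ask whether the restriction on $N$ belongs to the tests or only to the proofs. The answer depends on the edge cost.

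\subsection{Literature review}

The run test of \cite{WW40} was carried to several dimensions by \cite{FR79}, using the minimum spanning tree, and by \cite{BMG14}, using the shortest Hamiltonian path. For fixed $d$, consistency of the tree test is due to \cite{HP99}, and consistency results for paths are given by \cite{GDRG26}. For fixed $N$ and growing $d$, the path test was analyzed by \cite{BMG14} and, for the $1$-norm and other costs, by \cite{SBG20}.

\cite{Shi21} introduced the two $k$-sample statistics studied here. Theorems 3 and 4 of that paper bound the between-sample counts and give power tending to one when $N=o(\sqrt d)$. The widest range that we know for a test of this kind is $\log N=o(d)$. It was obtained by \cite{GSBG26} for two-sample tests based on Hamiltonian cycles and derangements, with sub-Gaussian, finitely dependent coordinates, by extending the distance concentration of \cite{BHM14}. In a different direction, \cite{Ch26} studies local scale alternatives for nearest-neighbor statistics with $d$ proportional to $\log N$.

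Our tools have several sources. Transport under an information constraint is studied by \cite{BWO20}, and its connection with exponentially large random sets is used by \cite{Liu26}. We change marginals with the couplings of \cite{Ma96} and \cite{Ta96}, and control pairs of sets with no short edge between them by the container argument of \cite{KW82}. When its two parameters are equal, our Lemma 3 reduces to the positivity of the Sinkhorn divergence, proved on compact spaces by \cite{Fe19}. We also use their variational approach to the symmetric potential.

\subsection{Contributions}

\begin{itemize}
\item[1.] We prove consistency as $N,d\to\infty$ with \emph{no relation between them}, for the $1$-norm with independent coordinates and for the Euclidean norm with normal data (Theorems 1 and 2).
\item[2.] For any $\gamma$-norm with $0<\gamma\le2$ and independent coordinates, we prove consistency outside a window $e^{r_0d}\le N\le e^{r_1d}$, using only moments of order $\gamma$. For the general costs of \cite{Shi21}, we weaken $N=o(\sqrt d)$ to $N=o(d)$ (Theorem 3).
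\item[3.] We show that the window cannot be removed for any $1<\gamma\le2$ (Theorem 4).
\end{itemize}

We use the following notation. The observations $X_1,\ldots,X_N\in\mathbb R^d$ are independent. Their indices are divided into samples $G_1,\ldots,G_k$ of sizes $n_1,\ldots,n_k$, and sample $G_m$ has law $F_m$. Limits are taken along a sequence of designs with $N\to\infty$, $d\to\infty$, $k$ fixed and $n_m/N\to p_m>0$; the laws may change along the sequence. We write $I(X;Y)$ for mutual information, $\KL$ for relative entropy and $W_1$ for the $1$-Wasserstein distance. Logarithms are natural.

Section 2 describes the statistics and the costs at which edges are formed. Section 3 states the power results, Section 4 gives examples, and Section 5 is a discussion. All proofs are in the Appendix.

\section{Edge-count statistics}

For $0<\gamma\le2$, let
\[
\C(x,y)=d^{-1}\sum_{j=1}^d|x_j-y_j|^\gamma .
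\]
Call a union of vertex-disjoint paths covering all $N$ points a \emph{linear forest}, and call a vertex \emph{free} if its degree is at most one. The greedy path $\cP^*$ of \cite{BMG14} and \cite{Shi21} is built by scanning the edges in increasing order of $\C$ and keeping each edge that leaves the graph a linear forest. Using the scaled $\gamma$-norm $\C^{1/\gamma}$ gives the same path. We write $\cP^\circ$ for a Hamiltonian path of least total length under $\C^{1/\gamma}$. Ties are resolved after an independent uniform relabeling of the points.

Let $S_\cP(G_m,G_\ell)$ count the edges of a path $\cP$ that join $G_m$ to $G_\ell$. Under random permutation of the labels, for $m\ne\ell$, it has mean $2n_mn_\ell/N$ and variance of order $N$ \citep[Lemma 1]{Shi21}.

\subsection{Weighted sum and minimum statistics}

Put $Z_{m\ell}=w_{m\ell}\{S_\cP(G_m,G_\ell)-2n_mn_\ell/N\}$. Each weight is either zero throughout, in which case we set $\omega_{m\ell}=0$, or satisfies $\sqrt N w_{m\ell}\to\omega_{m\ell}\in(0,\infty)$. This includes the inverse standard deviations recommended by \cite{Shi21}. The centered weighted sum statistic and the minimum statistic are
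\[
\bar Z_\cP=\sum_{m<\ell}Z_{m\ell},\qquad \underline Z_\cP=\min_{m<\ell:\ w_{m\ell}>0}Z_{m\ell}.
\]
Both tests reject for small values, at a fixed level in $(0,1)$. Critical values may come from the permutation distribution or from its normal approximation. In either case they are $O(1)$, because the $Z_{m\ell}$ are centered and have bounded permutation variances.

\subsection{The cost at which edges are formed}

We consider two models.
\begin{itemize}
\item[B1.] Under each $F_m$ the coordinates are independent, with laws $P_{m,j}$. The function $|x|^\gamma$ is uniformly integrable with respect to all the $P_{m,j}$ in the sequence.
\item[B2.] $\gamma=2$ and $F_m$ is normal with mean $\mu_m$ and nonsingular covariance $\Sigma_m$, where $\|\mu_m\|_2^2+\tr\Sigma_m=O(d)$ and $\lambda_{\max}(\Sigma_m)=o(d)$.
\end{itemize}
For $R\ge0$, define
\[
D_{m\ell}(R)=\inf\{\E\,\C(X,Y): X\sim F_m,\ Y\sim F_\ell,\ I(X;Y)\le dR\},\qquad R_N=\frac{\log N}{d}.
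\]
The mean cost between independent observations is $c_{m\ell}=D_{m\ell}(0)$. The next lemma shows that, at sample size $N$, its role is taken by $D_{m\ell}(R_N)$.

\medskip\noindent{\bf Lemma 1.} {\it Assume B1 or B2. Fix $\eta>0$ and $m,\ell$, possibly equal, and put $D=D_{m\ell}(R_N)$.
\begin{itemize}
\item[(i)] In any data-dependent graph of maximum degree two, only $o_p(N)$ edges join $G_m$ to $G_\ell$ with $\C\le D-\eta$.
\item[(ii)] Suppose that no edge joining $G_m$ to $G_\ell$ with $\C\le D+\eta$ can be added to a data-dependent linear forest so that it remains one. If $f_m$ and $f_\ell$ count its free vertices in $G_m$ and $G_\ell$, then $\min(f_m,f_\ell)=o_p(N)$.
\end{itemize}}

The counts are therefore governed by three deterministic numbers.

\medskip\noindent{\bf Lemma 2.} {\it Assume B1 or B2, let $m\ne\ell$, and evaluate each $D$ at $R_N$.
\begin{itemize}
\item[(i)] If $\liminf\{D_{m\ell}-\min(D_{mm},D_{\ell\ell})\}>0$, then $S_{\cP^*}(G_m,G_\ell)=o_p(N)$.
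\item[(ii)] If $\gamma\ge1$ and $\liminf\{2D_{m\ell}^{1/\gamma}-D_{mm}^{1/\gamma}-D_{\ell\ell}^{1/\gamma}\}>0$, then $S_\cP(G_m,G_\ell)=o_p(N)$ for both $\cP=\cP^*$ and $\cP=\cP^\circ$.
\item[(iii)] If $k=2$, $n_1=n_2$ and $\limsup\{D_{12}-\min(D_{11},D_{22})\}<0$, then $S_{\cP^*}(G_1,G_2)=N-o_p(N)$.
\end{itemize}}

\section{Power}

We call $G_m$ and $G_\ell$ \emph{separated} if
\begin{equation}\label{sep}
\liminf\{c_{m\ell}-\min(c_{mm},c_{\ell\ell})\}>0 .
\end{equation}
When the mean costs converge, this is the increased cost condition A5 of \cite{Shi21}. It concerns $R=0$ only. To remove the growth condition, we must derive from it a comparison that holds for every $R$.

For laws $P,Q$ on $\mathbb R$ with finite means and $\varepsilon>0$, let
\[
T_\varepsilon(P,Q)=\inf\{\E|X-Y|+\varepsilon I(X;Y):X\sim P,\ Y\sim Q\},
\]
and let $T_0=W_1$. At a given $R$, the constraints defining $D_{mm}$ and $D_{\ell\ell}$ generally have different Lagrange multipliers. We therefore need an inequality with two different parameters.

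\medskip\noindent{\bf Lemma 3.} {\it For all $\varepsilon_1,\varepsilon_2\ge0$,
\[
\Delta(P,Q,\varepsilon_1,\varepsilon_2):=2T_{(\varepsilon_1+\varepsilon_2)/2}(P,Q)-T_{\varepsilon_1}(P,P)-T_{\varepsilon_2}(Q,Q)\ge0,
\]
and the inequality is strict if $P\ne Q$.}

\medskip\noindent{\bf Lemma 4.} {\it Assume B1 with $\gamma=1$, or B2. If $G_m$ and $G_\ell$ are separated, then
\[
\liminf\ \inf_{R\ge0}\big\{2D_{m\ell}(R)^{1/\gamma}-D_{mm}(R)^{1/\gamma}-D_{\ell\ell}(R)^{1/\gamma}\big\}>0 .
\]}

Lemmas 2(ii) and 4 together give our main result.

\medskip\noindent{\bf Theorem 1.} {\it Assume B1 with $\gamma=1$, or B2, and let $N,d\to\infty$ at arbitrary rates. For every separated pair, $S_\cP(G_m,G_\ell)=o_p(N)$, for both $\cP=\cP^*$ and $\cP=\cP^\circ$.}

\medskip
This bound is coarser than the bound of two edges that \cite{Shi21} obtains for small $N$, but it is all that power requires.

\medskip\noindent{\bf Theorem 2.} {\it Under the assumptions of Theorem 1, the following hold for either path.
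\begin{itemize}
\item[(i)] If some separated pair has positive weight, the power of the minimum test tends to one.
\item[(ii)] Suppose that each pair of samples is either separated or has the same law throughout the sequence. Put $\pi_m=\sum_{\ell:F_\ell=F_m}p_\ell$ and
\[
\Lambda=\sum_{m<\ell}\omega_{m\ell}\,p_mp_\ell\big(\pi_m^{-1}\mathbf 1\{F_m=F_\ell\}-1\big).
\]
The power of the weighted sum test tends to one if $\Lambda<0$, and to zero if $\Lambda>0$.
\end{itemize}}

Suppose that some separated pair has positive weight. Then $\Lambda<0$ if all positively weighted pairs are separated. The same is true if the weights are equal, since $\Lambda$ is then a positive multiple of $\sum_mp_m^2(1-1/\pi_m)$. Some condition on the weights is needed, although Theorem 4 of \cite{Shi21} states none. For three equal-sized samples with $F_1=F_2$ separated from $F_3$, the weights $(\omega_{12},\omega_{13},\omega_{23})=(5,1,1)$ give $\Lambda>0$.

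We next consider other costs.

\medskip\noindent{\bf Theorem 3.} {\it In each of the following cases, $S_{\cP^*}(G_m,G_\ell)=o_p(N)$.
\begin{itemize}
\item[(i)] B1 holds with any $0<\gamma\le2$, the pair is separated, and eventually $R_N\notin[r_0,r_1]$. Here $0<r_0<r_1<\infty$ depend only on $\gamma$, the uniform integrability bounds and the lower limit in \eqref{sep}.
\item[(ii)] $\C$ is replaced by any symmetric measurable cost, and there is a number $r$ such that, for independent $X,X'\sim F_m$ and $Y\sim F_\ell$,
\[
\Pr\{\C(X,X')\le r\}\to1,\qquad N\Pr\{\C(X,Y)\le r\}\to0 .
\]
\end{itemize}}

The proof of Theorem 2 uses only the conclusion of Theorem 1, so it also applies to $\cP^*$ in these cases. Condition A4 of \cite{Shi21}, as used there, says that each cost deviates from its limit by a fixed amount with probability $O(1/d)$. Together with A5, it gives case (ii) whenever $N=o(d)$, after interchanging $m$ and $\ell$ if necessary.

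The window in case (i) is not an artifact of the proof.

\medskip\noindent{\bf Theorem 4.} {\it For every $1<\gamma\le2$, there are $R>0$ and compactly supported laws $P,Q$ on $\mathbb R$, both with densities, for which the following holds. If $F_1=P^{\otimes d}$, $F_2=Q^{\otimes d}$ and $n_1=n_2=\lceil e^{Rd}\rceil$, then the samples are separated, but $S_{\cP^*}(G_1,G_2)/N\to1$ in probability. The power of both tests based on $\cP^*$ tends to zero.}

\section{Examples}

\noindent{\bf Example 1.} Let $F_m=P_m^{\otimes d}$, where the $P_m$ are fixed laws with finite means and distribution functions $H_m$. For $\gamma=1$,
\begin{equation}\label{energy}
2c_{m\ell}-c_{mm}-c_{\ell\ell}=2\int(H_m-H_\ell)^2\,dx ,
\end{equation}
so any two different laws are separated. With positive weights, the minimum test is consistent against every such alternative, however $N$ and $d$ grow.

\medskip\noindent{\bf Example 2.} Under B2,
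\begin{equation}\label{gsep}
c_{m\ell}-\min(c_{mm},c_{\ell\ell})=d^{-1}\big(\|\mu_m-\mu_\ell\|_2^2+|\tr\Sigma_m-\tr\Sigma_\ell|\big).
\end{equation}
Theorems 1 and 2 thus cover the autoregressive designs with a mean shift in Cases 1 and 3 of \cite{Shi21}, with the Euclidean cost, at all sample sizes. The covariance matrices need not commute.

\medskip\noindent{\bf Example 3.} Take the laws of Theorem 4 with $\gamma=2$. The power of the Euclidean greedy tests tends to one for $N<e^{r_0d}$, to zero for $N=2\lceil e^{Rd}\rceil$, and to one again for $N>e^{r_1d}$. Collecting more data can therefore destroy the power. With the $1$-norm, the same data give power tending to one in all three ranges.

\section{Discussion}

For independent coordinates, the $1$-norm is the only $\gamma$-norm with $1\le\gamma\le2$ for which the greedy tests are always consistent under \eqref{sep} without a growth condition. For normal data the Euclidean norm has the same property. We have not determined whether the window of Theorem 3(i) can be removed when $\gamma<1$, or which dependent non-normal models satisfy the conclusion of Theorem 1. Our results are asymptotic and do not treat alternatives that shrink to the null.

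\section{Appendix}

Put $\gamma'=\max(\gamma,1)$. Then $\C^{1/\gamma'}$ is a metric, and $(\E\,\C)^{1/\gamma'}$ satisfies the triangle inequality. Under B1 or B2, a constant $M$ bounds $\E\,\C(X,Y)$ over all couplings of any $F_m$ and $F_\ell$. Mutual information is convex in the coupling when the marginals are fixed. Hence $D_{m\ell}$ is convex and nonincreasing, and
\begin{equation}\label{conv}
D_{m\ell}((1-\theta)R)\le D_{m\ell}(R)+\theta M,\qquad 0\le\theta\le1 .
\end{equation}
Under B1, the chain rule and the independence of the coordinates of $X$ give
\begin{equation}\label{tensor}
\sum_jI(X_j;Y_j)\le I(X;Y).
\end{equation}
Subscripts $j$ denote coordinates, and subscripts $a,b$ on $X$ denote observations.

\subsection{Proof of Lemma 1}

We first record two facts about couplings.

{\it (a) Changing the marginals.} Fix $K\ge1$ and let $\nu\le KF_m$ be a probability measure, so that $\KL(\nu\|F_m)\le\log K$. There is a coupling of $X\sim F_m$ and $X'\sim\nu$ with $\E\,\C(X,X')=o(1)$, uniformly in $\nu$.

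Under B1, the inequality of \cite{Ma96} for product measures gives a coupling with $\sum_j\Pr(X_j\ne X_j')\le\{d\,\KL(\nu\|F_m)/2\}^{1/2}$. Since $X_j'$ has law at most $KP_{m,j}$, the variables $|X_j-X_j'|^\gamma$ are uniformly integrable, and the claim follows by truncation. Under B2, the inequality of \cite{Ta96} gives a coupling with $\E\|X-X'\|_2^2\le2\lambda_{\max}(\Sigma_m)\KL(\nu\|F_m)=o(d)$.

We can apply these couplings to both members of a pair through a Markov chain $X'-X-Y-Y'$. This changes the marginals from $(F_m,F_\ell)$ to laws bounded by $(KF_m,KF_\ell)$, or in the opposite direction. It moves each point by expected cost $o(1)$ and, by data processing, does not increase the mutual information.

{\it (b) Concentrating the cost.} A coupling of $F_m$ and $F_\ell$ with finite information can be replaced by one with the same expected cost, no greater information, and $\C-\E\,\C\to0$ in probability.

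Under B1, take the product of the laws of the pairs $(X_j,Y_j)$, and use \eqref{tensor} and the weak law for independent, uniformly integrable arrays. Under B2, take the jointly normal law with the same mean and covariance. It has the same marginals and maximal entropy, hence no greater information. By the Gaussian Poincar\'e inequality, the variance of its cost is at most $4M\lambda_{\max}\{\mathrm{Cov}(X-Y)\}/d=o(1)$.

{\it Part (i).} Define the measure
\[
\nu=N^{-1}\,\E\sum\delta_{(X_a,X_b)},
\]
where the sum is over ordered pairs $(a,b)\in G_m\times G_\ell$ that form an edge with $\C\le D-\eta$. The degree bound shows that the marginals of $\nu$ are at most $2F_m$ and $2F_\ell$. Summing over all pairs with $a\ne b$ shows that $\nu\le N\,F_m\otimes F_\ell$.

If (i) fails, the mass of $\nu$ is at least some $\delta\in(0,1)$ along a subsequence. Let $\bar\nu$ be $\nu$ normalized. Its marginals are at most $(2/\delta)F_m$ and $(2/\delta)F_\ell$, its expected cost is at most $D-\eta$, and its mutual information is at most $\KL(\bar\nu\|F_m\otimes F_\ell)\le\log(N/\delta)$. By (a),
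\[
D_{m\ell}\big(d^{-1}\log(N/\delta)\big)\le D-\eta+o(1).
\]
This contradicts \eqref{conv} with $1-\theta=\log N/\log(N/\delta)\to1$.

{\it Part (ii).} Let $\mathcal E=\{(x,y):\C(x,y)\le D+\eta\}$. Fix $\delta\in(0,1)$, and put
\[
q=\inf\{(F_m\otimes F_\ell)(\mathcal E\cap(A\times B)):F_m(A)\ge\delta,\ F_\ell(B)\ge\delta\}.
\]

{\it Step 1: $Nq\to\infty$.} Choose $\theta\in(0,1)$ with $\theta M\le\eta/4$. By \eqref{conv} and (b), there is a coupling with information at most $(1-\theta)\log N$ whose cost is at most $D+\eta/2+o_p(1)$. Take any sequence of admissible sets $A,B$. By (a), there is a pair $(X',Y')$ with marginals $F_m(\cdot\mid A)$ and $F_\ell(\cdot\mid B)$, the same information bound, and $\Pr\{(X',Y')\in\mathcal E\}\to1$. Let $\pi_0$ be the product of these marginals. Data processing applied to the indicator of $\mathcal E$ gives
\[
(1-\theta)\log N\ge\Pr\{(X',Y')\in\mathcal E\}\log\frac1{\pi_0(\mathcal E)}-\log2 .
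\]
Thus $\pi_0(\mathcal E)\ge N^{\theta-1+o(1)}$, and so $Nq\ge\delta^2N^{\theta+o(1)}\to\infty$.

{\it Step 2.} We show that, with probability tending to one, there are no sets $J_1\subset G_m$ and $J_2\subset G_\ell$, both of size at least $3\delta N$, with $(X_a,X_b)\notin\mathcal E$ for all $a\in J_1$, $b\in J_2$. For $J\subset G_m$, define
\begin{align*}
B_J&=\{y:(X_a,y)\notin\mathcal E\text{ for all }a\in J\},\\
A_J&=\big\{x:F_\ell\{y\in B_J:(x,y)\in\mathcal E\}<q/2\big\}.
\end{align*}
The set $\mathcal E\cap(A_J\times B_J)$ has product measure at most $q/2$. By the definition of $q$, either $F_m(A_J)<\delta$ or $F_\ell(B_J)<\delta$.

Suppose that $J_1,J_2$ exist. Start with $J=\emptyset$ and, as long as some $a\in J_1$ has $X_a\notin A_J$, add it to $J$. Each step reduces $F_\ell(B_J)$ by at least $q/2$, so the process stops with $|J|\le2/q=o(N)$. At that point all observations in $J_1$ lie in $A_J$, and all those in $J_2$ lie in $B_J$. For large $N$, one of $A_J,B_J$ therefore has probability less than $\delta$ and yet contains at least $5\delta N/2$ observations of the corresponding sample with indices outside $J$.

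For a fixed $J$, condition on $(X_a)_{a\in J}$. Hoeffding's inequality bounds the probability of this event by $2e^{-\delta^2N}$. There are only $e^{o(N)}$ sets $J$ with $|J|\le2/q$, so a union bound proves the claim.

{\it Step 3.} Suppose that $f_m,f_\ell\ge3\lceil3\delta N\rceil$. Let $J_1$ consist of $\lceil3\delta N\rceil$ free vertices of $G_m$. Let $J_2$ consist of the free vertices of $G_\ell$ in components that do not meet $J_1$. A component has at most two free vertices, so $|J_2|\ge3\delta N$. Every edge from $J_1$ to $J_2$ could be added to the forest, so none belongs to $\mathcal E$. By Step 2, this has probability tending to zero. Since $\delta$ is arbitrary, (ii) follows. \hfill$\square$

\subsection{Proof of Lemma 2}

Once the greedy algorithm has scanned all edges with $\C\le r$, no such edge can be added to its current forest.

{\it Part (i).} By passing to subsequences, we may assume $D_{mm}\le D_{\ell\ell}$. For a small fixed $\eta>0$, eventually $r:=D_{mm}+\eta\le D_{m\ell}-\eta$. Stop the algorithm at cost $r$. By Lemma 1(i), it has accepted $o_p(N)$ edges between $G_m$ and $G_\ell$. By Lemma 1(ii), applied within $G_m$, that sample has $o_p(N)$ free vertices. Only $o_p(N)$ later edges can therefore meet $G_m$.

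{\it Part (ii).} The $D$'s are bounded, so the hypothesis implies that of (i). This settles $\cP^*$.

For $\cP^\circ$, put $\rho_{m\ell}=D_{m\ell}^{1/\gamma}$ and $S=S_{\cP^\circ}(G_m,G_\ell)$. Choose $g>0$ with $2\rho_{m\ell}-\rho_{mm}-\rho_{\ell\ell}\ge g$ eventually, and put $\eta=g/8$. By uniform continuity of $x\mapsto x^{1/\gamma}$, Lemma 1 also holds with lengths $\C^{1/\gamma}$ and thresholds $\rho\pm\eta$.

Delete the $S$ edges between $G_m$ and $G_\ell$. Their total length is at least $S(\rho_{m\ell}-\eta)-o_p(N)$. Next add edges within $G_m$ of length at most $\rho_{mm}+\eta$, keeping a linear forest, until no more can be added. Do the same in $G_\ell$ with threshold $\rho_{\ell\ell}+\eta$. After the deletion, the sum of $2-\text{degree}$ over either sample is at most $S+2$. Hence at most $S/2+1$ edges are added in each sample.

By Lemma 1(ii), these two samples now have $o_p(N)$ free vertices. The other samples have at most two in total. Join the components into a Hamiltonian path in any order. The variables $d^{-1/\gamma}\|X_a\|_\gamma$ are uniformly integrable, so their sum over any $o_p(N)$ indices is $o_p(N)$. The joining edges thus have total length $o_p(N)$. Minimality of $\cP^\circ$ gives
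\[
S(\rho_{m\ell}-\eta)\le\tfrac12S(\rho_{mm}+\rho_{\ell\ell}+2\eta)+o_p(N),
\]
and therefore $gS/4\le o_p(N)$.

{\it Part (iii).} Choose $\eta>0$ so that eventually $r:=D_{12}+\eta\le\min(D_{11},D_{22})-\eta$, and stop the algorithm at cost $r$. By Lemma 1(ii), one of the two samples has $o_p(N)$ free vertices, so its degrees sum to $N-o_p(N)$. By Lemma 1(i), only $o_p(N)$ accepted edges lie within a sample. The remaining $N-o_p(N)$ edges meeting that sample join $G_1$ to $G_2$. \hfill$\square$

\subsection{Proof of Lemma 3}

{\it Step 1: potentials.} For $\lambda>0$, equip $H^1(\mathbb R)$ with
\[
\langle f,g\rangle_\lambda=\frac1{2\lambda}\int(f'g'+\lambda^2fg),\qquad\text{so that}\qquad\|f\|_\lambda^2=\frac1{2\lambda}\int(f'\pm\lambda f)^2 .
\]
Its reproducing kernel is $K(x,y)=e^{-\lambda|x-y|}$, and in particular $|f|\le\|f\|_\lambda$.

Minimize $\|u\|_\lambda^2-2\int\log u\,dP$ over nonnegative $u\in H^1$. The functional is finite at $e^{-\lambda|x|}$ and is at least $\|u\|_\lambda^2-2\log\|u\|_\lambda$. Weak convergence implies pointwise convergence, so weak compactness and Fatou's lemma give a minimizer $u$. Varying its scale shows that $\|u\|_\lambda=1$. Varying it in a direction $\varphi\ge0$ and using monotone convergence gives
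\begin{equation}\label{EL}
\int\frac\varphi u\,dP\le\langle\varphi,u\rangle_\lambda .
\end{equation}
Taking $\varphi=K(\cdot,x)$ shows that $u>0$ everywhere. Two-sided variations are then allowed for compactly supported $\varphi$, and for these \eqref{EL} is an equality. In particular, $u$ and $\lambda$ determine $P$. Using $\varphi=(K(\cdot,x)-1/n)_+$ and letting $n\to\infty$ gives
\begin{equation}\label{pot}
u(x)=\int\frac{e^{-\lambda|x-y|}}{u(y)}\,P(dy).
\end{equation}
We call $u$ the $\lambda$-potential of $P$. By \eqref{pot}, $\log u$ is $\lambda$-Lipschitz, and $K(x,y)/\{u(x)u(y)\}$ is the density of a coupling of $P$ with itself. Evaluating the objective at this coupling gives
\begin{equation}\label{self}
T_{1/\lambda}(P,P)\le-\frac2\lambda\int\log u\,dP .
\end{equation}

{\it Step 2: reduction.} If $\varepsilon_1=\varepsilon_2=0$, then $\Delta=2W_1(P,Q)$. Otherwise, by symmetry and by rescaling the line, assume $1=\varepsilon_1\ge\varepsilon_2$. Put
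\[
\varepsilon=(1+\varepsilon_2)/2,\qquad s=1/\varepsilon\in[1,2],\qquad t=2-s=\varepsilon_2/\varepsilon .
\]
Let $u$ be the $1$-potential of $P$, and define
\begin{align*}
A(x)&=\int_{y>x}\frac{e^{-|x-y|}}{u(y)}P(dy),& B(x)&=\int_{y\le x}\frac{e^{-|x-y|}}{u(y)}P(dy),\\
\tilde A(x)&=\int_{y>x}\frac{e^{-s|x-y|}}{u(y)^s}P(dy),&\tilde B(x)&=\int_{y\le x}\frac{e^{-s|x-y|}}{u(y)^s}P(dy).
\end{align*}
Let $W=\tilde A+\tilde B$. Then $u=A+B$ and, almost everywhere, $u'=A-B$ and $W'=s(\tilde A-\tilde B)$. Since $u-u'=2B$ and $\|u\|_1=1$, where $\|\cdot\|_1$ is the norm of Step 1, we have $\int B^2=1/2$.

The Lipschitz bound gives $e^{-|x-y|}/u(y)\le1/u(x)$, and hence
\begin{equation}\label{AB}
\tilde A\le u^{1-s}A,\qquad\tilde B\le u^{1-s}B,\qquad W\le u^t .
\end{equation}
If $P((x,\infty))>0$, then \eqref{pot} shows that $u(y)>e^{-(y-x)}u(x)$ for every $y>x$. So, when $s>1$, the first inequality in \eqref{AB} is strict at such $x$. Likewise, the second is strict when $s>1$ and $P((-\infty,x))>0$.

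The function $e^{-s|x-y|}u(x)^{-s}W(y)^{-1}$ is a probability density with respect to $P\otimes Q$. The relative entropy of any coupling of $P$ and $Q$ with respect to this law is nonnegative. Thus
\[
T_\varepsilon(P,Q)\ge-\int\log u\,dP-\varepsilon\int\log W\,dQ .
\]
If $\varepsilon_2=0$, this and \eqref{self} give $\Delta\ge-2\varepsilon\int\log W\,dQ$. In that case $s=2$ and $W\le1$, with $W(x)<1$ unless $P=\delta_x$. The lemma follows in this case.

Now let $\varepsilon_2>0$. Put $\kappa=1/\varepsilon_2=s/t\ge1$ and $\varphi=W^{1/t}$, and let $v$ be the $\kappa$-potential of $Q$. We have $\varphi\le u$ and $|\varphi'|\le\kappa\varphi$, so $\varphi\in H^1$. By \eqref{self}, Jensen's inequality and \eqref{EL},
\begin{equation}\label{red}
\Delta\ge-2\varepsilon_2\int\log\frac\varphi v\,dQ\ge-2\varepsilon_2\log\langle\varphi,v\rangle_\kappa .
\end{equation}
As $\|v\|_\kappa=1$, nonnegativity will follow from $\|\varphi\|_\kappa\le1$.

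{\it Step 3: the norm bound.} Put $b=u^{1-s}B$, $V=\tilde A+b$ and $z=V/u^t$. By \eqref{AB}, $W\le V$ and $0<z\le1$. As Stieltjes measures,
\[
d\tilde A=s\tilde A\,dx-u^{-s}dP,\qquad dB=-B\,dx+u^{-1}dP .
\]
The terms in $dP$ cancel in $dV$, so $V$ is locally absolutely continuous. Using $u'=u-2B$, we find
\[
V'=s(\tilde A-b)+(s-t)\,b^2u^{-t}.
\]
Multiply by $V^\kappa$, and note that $V(\tilde A-b)=\tilde A^2-b^2$ and $V^{\kappa-1}b^2=z^{\kappa-1}B^2$. This gives
\[
V^\kappa V'=sV^{\kappa-1}\tilde A^2-B^2\{sz^{\kappa-1}-(s-t)z^\kappa\}.
\]
Each term on the right is bounded by a multiple of $u^2$. The left side integrates to zero, because $V\le u^t\to0$ at $\pm\infty$. After division by $t$,
\begin{equation}\label{key}
\kappa\int V^{\kappa-1}\tilde A^2=\int B^2\{\kappa z^{\kappa-1}-(\kappa-1)z^\kappa\}\le\int B^2=\frac12 .
\end{equation}
The inequality holds because the expression in braces is nondecreasing in $z\in(0,1]$ and equals one at $z=1$. Finally, $\varphi'+\kappa\varphi=2\kappa W^{1/t-1}\tilde A$ and $2/t-2=\kappa-1$. Therefore
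\[
\|\varphi\|_\kappa^2=2\kappa\int W^{\kappa-1}\tilde A^2\le2\kappa\int V^{\kappa-1}\tilde A^2\le1 .
\]

{\it Step 4: strictness.} If $\Delta=0$, then \eqref{red} forces $\|\varphi\|_\kappa=1$ and $\varphi=v$. If $s=1$, then $\varphi=u$ and $\kappa=1$, so $P=Q$. If $s>1$ and $P$ is not a point mass, there is an interval on which $B>0$ and $P((x,\infty))>0$, hence $z<1$. Then \eqref{key} is strict, contradicting $\|\varphi\|_\kappa=1$. If $P=\delta_{x_0}$, then $\varphi(x)=e^{-\kappa|x-x_0|}$ is the $\kappa$-potential of $P$, so again $P=Q$. \hfill$\square$

\subsection{Proof of Lemma 4}

{\it The $1$-norm.} We first note a bound that holds under B1 for every $\gamma$. If $I(X;Y)\le dR$, then \eqref{tensor} and Pinsker's inequality show that the total variation distance between the law of $(X_j,Y_j)$ and $P_{m,j}\otimes P_{\ell,j}$ is at most $\sqrt{R/2}$ on average over $j$. Truncating $|x-y|^\gamma$ at $L$ gives
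\begin{equation}\label{small}
c_{m\ell}-L\sqrt{R/2}-\tau(L)\le D_{m\ell}(R)\le c_{m\ell},
\end{equation}
where $\tau(L)\to0$ as $L\to\infty$, uniformly along the sequence.

Now let $\gamma=1$. By gluing couplings and by data processing,
\[
|T_\varepsilon(P,Q)-T_\varepsilon(P',Q')|\le W_1(P,P')+W_1(Q,Q').
\]
For finitely supported $P$, the information is bounded, so $T_\varepsilon(P,Q)$ is Lipschitz in $\varepsilon\ge0$. By approximation, $T$ and hence $\Delta$ are jointly continuous in all their arguments, including at $\varepsilon=0$.

By uniform integrability, the $W_1$-closure $\mathcal K$ of the coordinate laws is compact. Also,
\[
c_{m\ell}-\min(c_{mm},c_{\ell\ell})\le d^{-1}\sum_jW_1(P_{m,j},P_{\ell,j}).
\]
Since $W_1$ is bounded on $\mathcal K^2$, separation implies that, for some $w>0$, eventually at least $wd$ coordinates have $W_1(P_{m,j},P_{\ell,j})\ge w$. The set $\{(P,Q)\in\mathcal K^2:W_1(P,Q)\ge w\}$ is compact.

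The one-dimensional quantity in \eqref{energy} is continuous, nonnegative, and positive on this compact set. Hence $2c_{m\ell}-c_{mm}-c_{\ell\ell}$ is eventually bounded away from zero. By \eqref{small}, the required bound holds for $R\le r_0$, for some $r_0>0$.

For $R\ge r_0$, let $-\varepsilon_1$ and $-\varepsilon_2$ be subgradients at $R$ of the convex functions $D_{mm}$ and $D_{\ell\ell}$. Then $0\le\varepsilon_i\le M/r_0$. For all $R'\ge0$ we have $D_{mm}(R)+\varepsilon_1R\le D_{mm}(R')+\varepsilon_1R'$. Applying this to product couplings gives
\[
D_{mm}(R)\le d^{-1}\sum_jT_{\varepsilon_1}(P_{m,j},P_{m,j})-\varepsilon_1R .
\]
When $\varepsilon_1=0$, this uses the continuity of $T_\varepsilon$ at zero. The same bound holds for $\ell$ with $\varepsilon_2$. On the other hand, \eqref{tensor} gives, with $\varepsilon=(\varepsilon_1+\varepsilon_2)/2$,
\[
D_{m\ell}(R)\ge d^{-1}\sum_jT_\varepsilon(P_{m,j},P_{\ell,j})-\varepsilon R .
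\]
The terms in $R$ cancel when these bounds are combined:
\[
2D_{m\ell}(R)-D_{mm}(R)-D_{\ell\ell}(R)\ge d^{-1}\sum_j\Delta(P_{m,j},P_{\ell,j},\varepsilon_1,\varepsilon_2).
\]
By Lemma 3, every summand is nonnegative. By Lemma 3 and compactness, at least $wd$ summands exceed a positive constant that is independent of $R$.

{\it Normal data.} By fact (b) in the proof of Lemma 1, it suffices to consider a jointly normal coupling with information at most $dR$. Let $e$ be its expected cost. Write its cross-covariance as $\Sigma_m^{1/2}K\Sigma_\ell^{1/2}$. Let $r_i$ be the singular values of $K$, and let $a_i,b_i$ be the eigenvalues of $\Sigma_m,\Sigma_\ell$, all in decreasing order. The information is $-\frac12\sum_i\log(1-r_i^2)$. The singular value inequality for products \citep[Section 3.3]{HJ91} gives
\[
\tr(\Sigma_m^{1/2}K\Sigma_\ell^{1/2})\le\sum_ir_i\sqrt{a_ib_i}.
\]
Couple each law with itself, using correlation $r_i$ along its $i$th principal axis. These couplings have the same information as the original one. Therefore
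\[
D_{mm}(R)\le\alpha:=\frac2d\sum_ia_i(1-r_i),\qquad D_{\ell\ell}(R)\le\beta:=\frac2d\sum_ib_i(1-r_i).
\]
Put $g=d^{-1}\{\|\mu_m-\mu_\ell\|_2^2+\sum_ir_i(\sqrt{a_i}-\sqrt{b_i})^2\}$. The trace bound gives $e\ge(\alpha+\beta)/2+g$, so
\[
4e-(\sqrt\alpha+\sqrt\beta)^2\ge4g+(\sqrt\alpha-\sqrt\beta)^2 .
\]
By the Cauchy--Schwarz inequality, $d^{-1}|\sum_ir_i(a_i-b_i)|=O(\sqrt g)$. The quantity in \eqref{gsep} is thus at most $g+|\alpha-\beta|/2+O(\sqrt g)$. Since $e,\alpha,\beta$ are bounded, separation keeps $4g+(\sqrt\alpha-\sqrt\beta)^2$, and hence $2\sqrt e-\sqrt\alpha-\sqrt\beta$, above a positive constant. This constant does not depend on $R$ or on the coupling. Taking the infimum over couplings completes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}

For a separated pair, Theorem 1 gives $N^{-1/2}Z_{m\ell}\to-2\omega_{m\ell}p_mp_\ell$ in probability. The critical values are $O(1)$, so (i) follows.

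For (ii), group the samples into classes with the same law. Only $o_p(N)$ edges join different classes. All but two vertices have degree two, so the class of $G_m$ contains $N\pi_m+o_p(N)$ edges. Given the sequence of classes along the path, the sample labels within each class are uniformly permuted, by exchangeability.

For $\ell\ne m$ in the same class, an edge inside that class therefore joins $G_m$ to $G_\ell$ with conditional probability $2p_mp_\ell/\pi_m^2+o(1)$. The indicators for vertex-disjoint edges have conditional covariance $O(1/N)$, and each edge meets at most two others. So the count has conditional variance $O(N)$, and
\[
S_\cP(G_m,G_\ell)/N\to2p_mp_\ell/\pi_m
\]
in probability. It follows that $N^{-1/2}\bar Z_\cP\to2\Lambda$ in probability, which proves (ii). \hfill$\square$

\subsection{Proof of Theorem 3}

{\it Part (i).} By Lemma 2(i), it suffices to bound $D_{m\ell}(R)-\min\{D_{mm}(R),D_{\ell\ell}(R)\}$ away from zero for small and for large $R$. For small $R$, this follows from \eqref{sep} and \eqref{small}.

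For large $R$, take any coupling $(X,Y)$ of $F_m$ and $F_\ell$, and an independent observation from either law. The triangle inequality gives
\[
D_{m\ell}(R)^{1/\gamma'}\ge c_{m\ell}^{1/\gamma'}-\min(c_{mm},c_{\ell\ell})^{1/\gamma'},
\]
and the right side is eventually bounded away from zero.

It remains to show that $D_{mm}(R)\to0$ uniformly as $R\to\infty$. Partition $[-L,L]$ into short intervals, and let its complement be one further cell. Given the cell containing $X_j$, draw a conditionally independent copy $X_j'$. The information per coordinate is at most the logarithm of the number of cells. By uniform integrability, the expected cost is uniformly small when $L$ is large and the intervals are short.

{\it Part (ii).} Put $\mathcal E=\{\C\le r\}$ and consider pairs within $G_m$. The quantity $q$ in the proof of Lemma 1 satisfies $q\ge\delta^2-o(1)$. Steps 2 and 3 of that proof use only $Nq\to\infty$. So $G_m$ has $o_p(N)$ free vertices when the greedy algorithm is stopped at cost $r$. The expected number of pairs in $G_m\times G_\ell$ with cost at most $r$ is at most $N^2\Pr\{\C(X,Y)\le r\}=o(N)$. The result follows as in Lemma 2(i). \hfill$\square$

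\subsection{Proof of Theorem 4}

For identically distributed independent coordinates, \eqref{tensor} and convexity show that each $D_{m\ell}$ equals its one-dimensional version. We denote these by $D_{PP}$, $D_{PQ}$ and $D_{QQ}$. We first construct discrete laws.

Put $a=2^\gamma>2$, and let $h$ be the binary entropy function, so that $h(t)=t\log(1/t)+t+O(t^2)$. For small $\eta>0$, put $L=\log(1/\eta)$, and define $t_0,t_1\in(0,1/2)$ by
\[
h(t_0)=2\eta\log2,\qquad h(t_1)=\frac{\eta\log2}{1-\eta}.
\]
As $\eta\to0$, both are of order $\eta/L$, and
\[
h(t_0)-h(2t_1)=2t_1\log2+O(\eta^2).
\]
Since $h'$ is of order $L$ between $2t_1$ and $t_0$, the mean value theorem gives $t_0-2t_1\ge c\eta/L^2$ for some $c>0$. Set $\xi=\eta-at_0/2\in(0,\eta)$ and $R=(1-2\eta)\log2$, and take
\[
P=(1-\xi)\,\mathrm{Unif}\{\pm1\}+\xi\,\mathrm{Unif}\{\pm2\},\qquad Q=(1-\eta)\,\mathrm{Unif}\{\pm1\}+\eta\,\delta_0 .
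\]

{\it The between-sample cost.} Given $X\sim P$, let $Y=0$ with probability $\eta$. Otherwise let $Y$ be the sign of $X$, reversed with probability $t_1$. Then $Y\sim Q$ and $I(X;Y)=(1-\eta)\{\log2-h(t_1)\}=R$. Hence
\begin{equation}\label{cross}
D_{PQ}(R)\le\eta+at_1+\xi+9\xi(\eta+t_1)\le2\eta-c\eta/L^2+O(\eta^2).
\end{equation}

{\it The within-sample costs.} For $\lambda>0$ and any real function $f$, nonnegativity of relative entropy gives
\[
\lambda D_{PP}(R)+R\ge2\int f\,dP-\log\iint e^{f(x)+f(y)-\lambda|x-y|^\gamma}P(dx)P(dy),
\]
and similarly for $Q$. Write $\tau=e^{-a\lambda}$.

For $P$, take $f(\pm1)=0$ and $f(\pm2)=\lambda$. For points of the same sign, the integrand is one, except that it is $e^{2\lambda}$ when both have modulus two. For points of opposite sign it is at most $\tau$, because $3^\gamma\ge a+1$ and $4^\gamma\ge a+2$. The double integral is therefore at most $(1+\tau+\eta^2\tau^{-2/a})/2$, and
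\[
\lambda\{D_{PP}(R)-2\xi\}\ge h(t_0)-\tau-\eta^2\tau^{-2/a}.
\]
Choose $\tau=t_0$, so that $h(t_0)-\tau=a\lambda t_0+O(t_0^2)$. Since $2/a<1$, we obtain
\[
D_{PP}(R)\ge2\xi+at_0-o(\eta/L^2)=2\eta-o(\eta/L^2).
\]

For $Q$, take $f(\pm1)=0$ and $f(0)=\lambda-\log2$. The double integral equals
\[
\tfrac12(1-\eta)^2(1+\tau)+\eta(1-\eta)+\tfrac14\eta^2e^{2\lambda}\le\tfrac12(1+\tau+\eta^2\tau^{-2/a}).
\]
Thus $\lambda\{D_{QQ}(R)-2\eta\}\ge-\tau-\eta^2\tau^{-2/a}$. Choosing $\tau=\eta/L^2$ gives $D_{QQ}(R)\ge2\eta-o(\eta/L^2)$.

Comparing these bounds with \eqref{cross}, we can fix $\eta$ so that
\begin{equation}\label{rev}
D_{PQ}(R)<\min\{D_{PP}(R),D_{QQ}(R)\}.
\end{equation}

{\it Separation and densities.} The function $\psi(x)=\int|x-y|^\gamma Q(dy)$ is even and strictly convex, so it is strictly increasing in $|x|$. Hence
\[
D_{PQ}(0)=\int\psi\,dP\ge\psi(1)>\int\psi\,dQ=D_{QQ}(0),
\]
which is separation. Now convolve $P$ and $Q$ with the uniform law on $[-\sigma,\sigma]$. By gluing, data processing and Minkowski's inequality, this changes each $D(\cdot)^{1/\gamma}$ by at most $2\sigma$. For small $\sigma$, separation and \eqref{rev} persist, and the laws have densities.

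With $n_1=n_2=\lceil e^{Rd}\rceil$ we have $R_N\to R$. The three functions $D$ are convex, hence continuous at $R>0$, so Lemma 2(iii) gives $S_{\cP^*}(G_1,G_2)=N-o_p(N)$. Both tests reject only when this count is at most $N/2+O(\sqrt N)$. Their power therefore tends to zero. \hfill$\square$

\end{document}
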